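# Height of the Correlation Resonance in the Two-Body Random Interaction Model at Infinite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations between the components of compound states raise the one-body transition strength near its maximum above the diagonal approximation. The height of this "correlation resonance", defined as the ratio of the widths of the two distributions, is found rigorously for $n$ fermions on $m\to\infty$ orbitals at fixed filling. The mean orbital spacing is one, the two-body matrix elements are of size $V\propto m^{-a}$, and the strength is summed over all initial states. For $a\ge1$ each level is displaced at random within one spacing. The height is of order $\sqrt n$, $1/V$, $n$, $Vn^{5/2}$ and $1$ in five successive ranges of $a$, separated by the excluded values $\frac12,1,\frac32,\frac52$. The correlation term is also resolved according to the number of particles by which two basis states differ. For $1<a<\frac52$, each fixed even number gives a limiting curve whose central value equals that of the whole diagonal term.

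## 1. Introduction

Parity violation in neutron resonances and radiative transitions in open-shell atoms are governed by matrix elements of one-body operators between compound states. Such states have a very large number of basis components, and it is customary to treat them as independent random numbers [1]. The squared matrix element then reduces to a diagonal sum $S_d$.

Flambaum, Gribakin and Izrailev [2] found that a two-body interaction, even a random one, makes the neglected correlation sum $S_c$ as important as $S_d$. They considered pairs of basis states directly coupled by the Hamiltonian, and obtained a suppression of the tails of the strength by the factor $2m/[n(m-n)]$. A sum rule then gave an enhancement approaching 2, on average over the central part of the distribution. Their numerical data showed a sharp spike rising above this average. The height of the spike was left undetermined, and so was the role of basis states which are not directly coupled.

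In this paper we answer both questions for large systems at fixed filling, with $V\propto m^{-a}$ and the strength summed over all initial states. In the Breit–Wigner range $1<a<\frac52$, the directly coupled pairs give exactly the factor of 2. However, the pairs which are two, three, or any fixed number of collisions apart add just as much again. The full height, measured by a ratio of widths, is not monotonic in the interaction. It is of order $\sqrt n$ for $a<\frac12$, rises to order $n$ for $1<a<\frac32$, and falls to 1 for $a>\frac52$. Four borderline exponents are left out of the height formula. For $a<1$ the results cover the single-particle spectrum used in [2], while for $a\ge1$ we require small random displacements of the levels.

The closest earlier results come from statistical spectroscopy. For strong interaction the strength is approximated there by a bivariate Gaussian, on the evidence of its low moments [3–5]. The second moments already suggest the order $\sqrt n$. For weaker interaction Kota, Chavda and Sahu [6] conjectured a bivariate $t$-distribution and fitted its parameters. In that description the correlation coefficient rescales the line without changing its shape. We find that the exact line can be Lorentzian while the diagonal one is Gaussian, and also the reverse.

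Several ingredients are familiar at the physical level. These are the tree picture of quasiparticle decay [7,8], the golden-rule widths and the level shifts caused by diagonal matrix elements [9], and the Breit–Wigner to Gaussian crossover and Poisson cascade for a decaying basis state [10]. Golden-rule decay has been derived rigorously for certain translation-invariant lattice systems [11,12]. Those results do not concern $S_d$ or $S_c$, and the limits needed for the present model are proved below.

Section 2 defines the model and gives the results. Section 3 contains two general estimates. They are applied to the spreading of a basis state in Sec. 4 and to that of the transition operator in Sec. 5. The line shapes are obtained in Sec. 6.

## 2. Correlations between distant components and the height of the resonance

Consider $n$ fermions on $m$ orbitals with the Hamiltonian

$$H=\sum_\mu\epsilon_\mu\hat n_\mu+V\sum_IJ_IO_I .\tag{1}$$

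Here $I=\{\mu\nu|\mu'\nu'\}$ is an unordered pair of pairs of orbitals, and the $J_I$ are independent real standard Gaussians. If the two pairs differ, $O_I=a_\mu^\dagger a_\nu^\dagger a_{\nu'}a_{\mu'}+{\rm h.c.}$ If they coincide, $O_I=\hat n_\mu\hat n_\nu$ and we write $J_I=J_{\mu\nu}$. The transition operator is $\rho=a_\beta^\dagger a_\alpha$ with $\alpha\ne\beta$, and $\omega=\epsilon_\beta-\epsilon_\alpha$.

The following assumptions apply to all three theorems.

(i) As $m\to\infty$, the filling $f=n/m$ has a limit in $(0,1)$, and $\alpha/m\to x_\alpha$, $\beta/m\to x_\beta$.

(ii) $V=V_0m^{-a}$ with fixed $V_0>0$ and $a\ge0$.

(iii) The levels are independent of each other and of $J$, with $\epsilon_\mu$ uniform in $[\mu-1,\mu]$. If $a<1$, they may instead be any fixed numbers with $|\epsilon_\mu-\mu|\le C$, such as the levels $\mu+1/\mu$ of [2].

Let $i,j$ run over the $N'=\binom{m-2}{n-1}$ basis states with $\alpha$ occupied and $\beta$ empty, and put $|i'\rangle=\rho|i\rangle$. Let $\ell(i,j)$ be the number of particles that must be moved to turn $i$ into $j$. In terms of the real components of the eigenstates,

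$$|\langle n_2|\rho|n_1\rangle|^2=\sum_{\ell\ge0}S_\ell^{(n_1n_2)},\qquad S_\ell^{(n_1n_2)}=\sum_{\ell(i,j)=\ell}C_i^{(n_1)}C_j^{(n_1)}C_{i'}^{(n_2)}C_{j'}^{(n_2)} .$$

Thus $S_d=S_0$ and $S_c=\sum_{\ell\ge1}S_\ell$. We distribute these quantities over the detuning $\Delta=E^{(n_2)}-E^{(n_1)}-\omega$:

$$\mathcal S_\ell=\frac1{N'}\sum_{n_1n_2}S_\ell^{(n_1n_2)}\,\delta_\Delta,\qquad F_\ell(t)=\int e^{-it\Delta}d\mathcal S_\ell .$$

The diagonal strength $\mathcal D=\mathcal S_0$ and the exact strength $\mathcal M=\sum_\ell\mathcal S_\ell$ are probability measures. They refer to one realization of $H$, and all their limits are understood in probability.

Put $\varphi=f(1-f)$ and $A=1+x_\alpha(1-x_\alpha)+x_\beta(1-x_\beta)$. Three energy scales will appear:

$$\gamma_b=\min(V^2m^3,Vm^2),\qquad\gamma_s=\min(V^2m^2,Vm^{3/2}),\qquad\gamma_h=V\sqrt m .$$

They are the width of a basis state, the width of a single particle, and the size of the Hartree shifts.

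**Theorem 1.** *Let $a<\frac52$ and $t=\tau/\gamma_b$, with $\tau$ and $k\ge0$ fixed. Then*

$$F_{2k}(t)-e^{-\Lambda(t)}\frac{\Lambda(t)^k}{k!}\to0,\qquad F_{2k+1}(t)\to0,\tag{2}$$

*where*

$$\Lambda(t)=\frac{\varphi^2V^2}{2}\int_{[0,m]^4}\frac{1-\cos t(y_1+y_2-y_3-y_4)}{(y_1+y_2-y_3-y_4)^2}\,dy .$$

For $a<1$ the cosine can be expanded, giving $\Lambda\simeq\sigma^2t^2$. For $a>1$ only the density $\frac23m^3$ of $y_1+y_2-y_3-y_4$ at zero matters, giving $\Lambda\simeq\Gamma|t|$. Here

$$\sigma=\tfrac12\varphi Vm^2,\qquad\Gamma=\tfrac\pi3\varphi^2V^2m^3 .$$

Hence $\mathcal D$ is asymptotically Gaussian with variance $2\sigma^2$ for $a<1$, and Lorentzian with half-width $\Gamma$ for $1<a<\frac52$.

In the latter range, the limit in Eq. (2) corresponds to the density

$$s_{2k}(\Delta)=\frac1\pi\,{\rm Re}\,\frac{\Gamma^k}{(\Gamma-i\Delta)^{k+1}} .$$

The directly coupled pairs give $s_2/s_0=(\Gamma^2-\Delta^2)/(\Gamma^2+\Delta^2)$. This equals $+1$ at the centre and tends to $-1$ in the tails, which are the two large-system values estimated in [2]. But $s_{2k}(0)=s_0(0)$ for *every* $k$, so the contributions do not decrease with the distance between the components. For $a<1$ the corresponding ratio is $4^{-k}\binom{2k}k$, whose sum also diverges. The complete sum therefore needs a separate treatment.

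**Theorem 2.** *In units of the indicated width, $\mathcal M$ has the following weak limits.*

*(a) For $a<\frac12$ the unit is $\lambda=(\varphi V^2m^3/2)^{1/2}$. The limit has no atoms, has full support, and has characteristic function $g^2$, where*

$$g'(t)=-\int_0^tg(t-t')^3g(t')\,dt',\qquad g(0)=1.$$

*(b) For $\frac12<a<\frac32$ it is a Lorentzian of half-width $\frac\pi2A\varphi V^2m^2$, shifted by $O(V^2m^2)$.*

*(c) For $a>\frac32$ it is a Gaussian of variance $2\varphi V^2m$, after centring at the random point $fV\sum_{\nu\ne\alpha,\beta}(J_{\beta\nu}-J_{\alpha\nu})$. For $a>\frac52$ the same is true of $\mathcal D$.*

The equation in (a) is the infinite-temperature Sachdev–Ye equation [8].

To define the height, fix $0<p<1$. Let $W_p$ be the length of the shortest interval carrying at least a fraction $p$ of a distribution. Then $p/W_p$ measures the height of its peak, and the relative height of the resonance is

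$$h_p=W_p(\mathcal D)/W_p(\mathcal M).$$

**Theorem 3.** *For $a\notin\{\frac12,1,\frac32,\frac52\}$, the ratio of $h_p$ to the following expression tends to one:*

$$\begin{cases}c_p\sqrt{n(m-n)/m},&a<\frac12,\\[3pt] 2\vartheta_p/(\pi^{3/2}AV),&\frac12<a<1,\\[3pt] 2n(m-n)/(3Am),&1<a<\frac32,\\[3pt] (\pi\varphi)^{3/2}Vm^{5/2}/(6\vartheta_p),&\frac32<a<\frac52,\\[3pt] 1,&a>\frac52 .\end{cases}\tag{3}$$

*Here $c_p>0$ depends only on $p$. The factor $\vartheta_p$ is $\sqrt{\pi/2}$ times the ratio of $W_p$ for the standard Gaussian and Cauchy laws, so that $\vartheta_p\to1$ as $p\to0$.*

This follows from Theorems 1 and 2. All the limiting laws are atomless, so the distribution functions converge uniformly. They also have full support, so the largest mass of an interval is a continuous, strictly increasing function of its length. Hence the rescaled $W_p$ converge, and division of the widths gives Eq. (3).

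The third line has a simple relation to [2]. The average of $A$ over the orbitals is $\frac43$. For this value $h_p\simeq n(m-n)/(2m)$, which is exactly the reciprocal of the tail suppression factor found there. For $V=0.12$ and central orbitals, as in the computations of [2], the second line gives about 2.0 at small $p$. Those systems are too small for this number to be more than an indication.

Note that $h_p$ resolves each distribution on the scale of its own width. In the first four ranges, the ratio of the integrated $S_c$ and $S_d$ on the interval defining $W_p(\mathcal M)$ tends to infinity, since the $\mathcal D$-mass of that interval tends to zero. We do not prove that $\mathcal D$ is smooth on this finer scale.

## 3. Counting of resonant transitions

We write $X\prec Y$ for $X\le C(\log m)^CY$. Let $\gamma$ be one of the three scales, and put $\gamma_*=\min(\gamma,m)$. The levels are taken to be random until the end of Sec. 5.

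**Lemma 1.** *Outside an event of probability smaller than any power of $1/m$, for $1\le j\le4$, all signs and all real $x$,*

$$\sum_{\mu_1,\dots,\mu_j\ {\rm distinct}}\Bigl(1+\frac{|x\pm\epsilon_{\mu_1}\pm\dots\pm\epsilon_{\mu_j}|}\gamma\Bigr)^{-1}\prec1+\gamma_*m^{j-1}.\tag{4}$$

*Proof.* The case $\gamma\ge m$ is trivial. Otherwise let $Z$ count the tuples whose signed sum lies in a given interval of length $\gamma$. Expand $\mathbb EZ^q$ and sum over the last tuple first. At most $(qj)^j$ choices use only orbitals of the earlier tuples. The other choices contain a new orbital and contribute at most $j\gamma m^{j-1}$, because the densities of the levels add up to at most one. Thus

$$\mathbb EZ^q\le[(qj)^j+j\gamma m^{j-1}]^q.$$

Take $q=\lceil\log^2m\rceil$ and apply Markov's inequality to $O(m/\gamma)$ intervals covering all possible sums. Adding the weights of these intervals costs one more logarithm. ∎

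Call the levels *regular* if Eq. (4) holds and all gaps exceed $1/m$. Each gap fails with probability $1/(2m^2)$, so the levels are regular with probability tending to one. In that case also

$$\sum_{\nu\ne\mu}(1+|\epsilon_\nu-\epsilon_\mu|/\gamma)^{-1}\le C\gamma m .\tag{5}$$

We shall treat the couplings as part of the Hilbert space. In the basis of normalized Hermite polynomials, $J_I=b_I+b_I^\dagger$ with the usual ladder operators. Each generator below then has the form

$$L=L_0+B+B^*,$$

where $L_0$ is diagonal and $B$ raises the degree. Each basis vector has a *frequency*, its eigenvalue of $L_0$, and a *size* $k\ge1$. Let $\mathcal N$ be the size operator and put $\Omega=1+|L_0|/\gamma$. At fixed $m$, all our generators are bounded by a multiple of $\mathcal N$, which justifies the manipulations in weighted norms.

In every application $B$ changes the size by a bounded amount, has entries at most $CV\sqrt k$, and has at most $Ck$ nonzero entries in a row. We say that $B$, or a part of it, has *count* $\theta$ if every column $c$ of size $k$ satisfies

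$$\sum_{c':\,B_{c'c}\ne0}\Omega(c')^{-1}\prec k^2\theta .$$

The Cauchy–Schwarz inequality in each row, followed by duality, gives for every fixed real $s$

$$\|\mathcal N^s\Omega^{-1/2}Bu\|\prec V\sqrt\theta\,\|\mathcal N^{s+2}u\|,\qquad\|\mathcal N^sB^*u\|\prec V\sqrt\theta\,\|\mathcal N^{s+2}\Omega^{1/2}u\|.\tag{6}$$

The same holds when the column sum is an integral.

The next lemma shows that errors far from resonance have little effect. Its size-dependent cutoff is adapted from the construction of Gubinelli and Perkowski for the stochastic Burgers generator [13].

**Lemma 2.** *Suppose $B$ has count $\theta$ with $V^2\theta\prec\gamma^2$. Fix $s\in\mathbb R$ and $\zeta\in\mathbb C\setminus\mathbb R$, and put $z=\gamma\zeta$. Whenever the right-hand side below is finite, one can write $w=(z-L)y+r$ with*

$$\gamma\|\mathcal N^sy\|+\|\mathcal N^sr\|\prec\|\mathcal N^{s+2}\Omega^{-1/2}w\| .$$

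*Proof.* Let $\Pi$ project onto $\Omega^{1/2}>K\mathcal N^2$, where $K$ is a large power of $\log m$. On its range $|z-L_0|\ge\gamma\Omega/2$. The diagonal operator $G=\Pi(z-L_0)^{-1}\Omega^{1/2}$ therefore obeys

$$|G|\le\frac2{\gamma\Omega^{1/2}},\qquad|G|\le\frac2{\gamma K\mathcal N^2}.$$

By Eq. (6), $\Omega^{-1/2}BG$ has norm at most $\frac12$ with respect to $\|\mathcal N^{s+2}\cdot\|$. Solve $q-\Omega^{-1/2}BGq=\Omega^{-1/2}w$, and set

$$y=Gq,\qquad r=(1-\Pi)\Omega^{1/2}q+B^*y .$$

Substitution gives $w=(z-L)y+r$. The estimate follows from Eq. (6), the bounds on $G$, and $(1-\Pi)\Omega^{1/2}\le K\mathcal N^2$. ∎

We need two consequences. First, if $(z-L)u=e-w$, the lemma with $s=3$ gives $(z-L)(u+y)=e-r$. Hence

$$\gamma\|(z-L)^{-1}e-u\|\prec\|\mathcal N^5\Omega^{-1/2}w\|.\tag{7}$$

Second, let $(z-L)u=e$, where $e$ is a unit vector of bounded size. Then

$$\|\mathcal N^9u\|\prec\gamma^{-1}\quad\Longrightarrow\quad\|\mathcal N^7\Omega^{1/2}u\|\prec\gamma^{-1}.\tag{8}$$

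To see this, apply the lemma with $s=-9$ and $\bar z$ to a test vector $w$, and use $\langle w,u\rangle=\langle y,e\rangle+\langle r,u\rangle$.

## 4. Spreading of the basis states

In this section we prove Theorem 1. Let $a<\frac52$ and $\gamma=\gamma_b$, so that $V^2\gamma_*m^3\le\gamma^2$ and $\gamma_h/\gamma$ is a negative power of $m$. Fix regular levels and a basis state $i$.

Consider square-integrable $n$-particle states depending on $J$. A basis consists of products of Hermite polynomials with Slater determinants $|j\rangle$. The size is one plus the degree plus $\ell(i,j)$. Take

$$L=H-H_{ii},\qquad e=|i\rangle,\qquad B=V\sum_Ib_I^\dagger\bigl(O_I-\langle i|O_I|i\rangle\bigr).$$

The frequency is the unperturbed energy of $j$ relative to $i$. By Eq. (4), terms with four, three and two distinct orbitals have counts $1+\gamma_*m^3$, $m(1+\gamma_*m)$ and $m$, respectively. For the last count, note that $I$ must contain an orbital at which $i$ and $j$ differ. Thus Lemma 2 applies.

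Call $I$ a *move* if one of its pairs is occupied in $i$ and the other is empty. Let $\Delta_I$ be its change of unperturbed energy. We compare $L$ with the independent oscillators

$$\hat L=\sum_{\rm moves}\bigl[\Delta_Ib_I^\dagger b_I+V(b_I+b_I^\dagger)\bigr].$$

Their vacuum $\hat e$ evolves into the coherent state

$$e^{-it\hat L}\hat e=e^{\phi_i}\exp\Bigl(\sum c_Ib_I^\dagger\Bigr)\hat e,\qquad c_I=V\frac{e^{-i\Delta_It}-1}{\Delta_I},\qquad\phi_i=-V^2\sum K_t(\Delta_I).$$

Here $K_t(\Delta)=\int_0^t(t-t')e^{-i\Delta t'}dt'$. We have $|c_I|^2=2V^2{\rm Re}\,K_t(\Delta_I)$ and

$$|K_t(\Delta)|\le\frac{C(1+\gamma|t|)^2}{\gamma^2(1+|\Delta|/\gamma)} .\tag{9}$$

The number of quanta is therefore Poisson, with mean $\prec(1+\gamma|t|)^2$. Integration over time shows that $\hat u=(z-\hat L)^{-1}\hat e$ satisfies the premise of Eq. (8). Lemma 2 applies to $\hat L$ as well, so the conclusion of Eq. (8) holds.

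Call a set $S$ of moves *admissible* if its members have disjoint orbitals. Define a partial isometry by

$$\Phi\prod_{I\in S}b_I^\dagger\,\hat e=\prod_{I\in S}J_IO_I\,|i\rangle$$

for admissible $S$, and let $\Phi$ vanish on the other oscillator basis states. Disjoint moves commute, and a move applied twice restores $|i\rangle$. Consequently

$$L\Phi-\Phi\hat L=B_1\Phi-\Phi B_2^* .$$

Here $B_1$ consists of the terms of $B$ which meet an orbital of $S$ or involve fewer than four orbitals. The operator $B_2$ consists of the oscillator creation terms leading from admissible to inadmissible states. Both have count $m+\gamma_*m^2$. Equations (6)–(8) give

$$\gamma\|(z-L)^{-1}e-\Phi\hat u\|\prec\gamma_h/\gamma+m^{-1/2}.\tag{10}$$

Next we evaluate $\phi_i$ at $t=\tau/\gamma$. By Eqs. (4) and (9), for any occupation pattern,

$$V^2\sum_I|K_t(\Delta_I)|\prec1,\qquad V^2\sum_{I\ni\mu}|K_t(\Delta_I)|\prec\frac1m\quad\text{for each }\mu.\tag{11}$$

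Let $i$ be uniform among the $N'$ states. It can be coupled to independent occupations of mean $f$ so that on average $O(\sqrt m)$ orbitals differ. By Eq. (11), this changes $\phi_i$ by $o(1)$ in probability.

For independent occupations and levels, only moves sharing an orbital are correlated. The variance of $\phi_i$ is then $\prec1/m$ by Eq. (11), the exceptional event of Lemma 1 being negligible. Its mean is

$$-\tfrac14\varphi^2V^2\int_{[0,m]^4}K_t(y_1+y_2-y_3-y_4)\,dy=-\tfrac12\Lambda(t),$$

up to an error $\prec1/m$ from coordinates lying in the same unit cell. The imaginary part of the integral vanishes by symmetry. Thus $\phi_i+\Lambda/2\to0$ in probability, and the same holds for $i'$.

Now include the averages over $i$ and over regular levels in the norm. The functions $(\zeta-x)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. By Eq. (10),

$$\|\psi(L/\gamma)e-\Phi\psi(\hat L/\gamma)\hat e\|\to0\qquad\text{for all }\psi\in C_0(\mathbb R).$$

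The spectral measures of $\hat e$ for $\hat L/\gamma$ are tight, since $\Lambda(\tau/\gamma)$ has a limit continuous in $\tau$. Taking $\psi$ to be a cutoff and using $e=\Phi\hat e$ shows that those of $e$ are tight too. The convergence therefore extends to bounded continuous $\psi$. In particular, in mean square,

$$e^{-itH}|i\rangle=e^{-itH_{ii}+\phi_i}\sum_{S\ {\rm admissible}}\ \prod_{I\in S}c_IJ_IO_I\,|i\rangle+o(1).\tag{12}$$

It remains to insert this into the exact identity

$$F_\ell(t)=\frac{e^{i\omega t}}{N'}\sum_{\ell(i,j)=\ell}\overline{\langle j|e^{-itH}|i\rangle}\,\langle j'|e^{-itH}|i'\rangle .\tag{13}$$

The errors are controlled by the Cauchy–Schwarz inequality. The diagonal energies satisfy

$$H_{i'i'}-H_{ii}-\omega=\gamma_h\xi(i),\qquad\xi=m^{-1/2}\sum_{\nu\ne\alpha,\beta}(J_{\beta\nu}-J_{\alpha\nu})\hat n_\nu ,\tag{14}$$

and the resulting phase tends to one because $\gamma_ht\to0$.

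Only sets $S$ avoiding $\alpha$ and $\beta$ contribute to Eq. (13). Their moves commute with $\rho$ and have the same $c_I$ for $i$ and $i'$. A set of $k$ moves leads to distance $2k$, so the odd distances drop out. For $\ell=2k$ we are left with the average over $i$ of

$$e^{\bar\phi_i+\phi_{i'}}\sum_jX_j,\qquad X_j=\Bigl|\sum_{S:\,i\to j}\pm\prod_{I\in S}c_IJ_I\Bigr|^2 .$$

By Eq. (11), $\mathbb E_J\sum_jX_j=(\sum|c_I|^2)^k/k!+o(1)$, and $\sum|c_I|^2=-2\,{\rm Re}\,\phi_i$. Each $X_j$ involves a bounded number of sets, so $\mathbb E_JX_j^2\le C_k(\mathbb E_JX_j)^2$. Two of the $X_j$ are independent unless their changed orbitals overlap. Equation (11) therefore bounds the variance of the sum by $\prec1/m$. This proves Theorem 1 for random levels.

## 5. Spreading of the transition operator

The exact strength is determined by the evolution of $\rho$, in which the collisions of spectator particles cancel. We therefore pass to number-conserving operators depending on $J$, with

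$$L=[H,\cdot\,]-\omega,\qquad e=\varphi^{-1/2}\rho,\qquad B=V\sum_Ib_I^\dagger[O_I,\cdot\,].$$

Let $\|X\|^2=\mathbb E_J\langle X^\dagger X\rangle_f$, where in the state $\langle\cdot\rangle_f$ the orbitals are independently occupied with probability $f$. This state commutes with $H$, so $L$ is symmetric.

An orthonormal basis consists of Hermite polynomials times products, over the orbitals, of

$$1,\qquad\varphi^{-1/4}a_\mu^\dagger,\qquad\varphi^{-1/4}a_\mu,\qquad\varphi^{-1/2}(\hat n_\mu-f),$$

with equally many creation and annihilation operators. The orbitals with a nontrivial factor form the *support*. The size is one plus the degree plus the number of these orbitals.

A commutator vanishes unless $I$ meets the support. By Eq. (4), the four-orbital terms have count $1+\gamma_*m^2$, and the others have count $m+\gamma_*m$. Lemma 2 therefore applies with $\gamma=\max(\gamma_s,\gamma_h)$.

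We need the result at fixed particle number. Define $\|X\|_n$ in the same way, using the normalized trace over $n$-particle states. Then

$$\|X\|_n\le C\|\mathcal N^2X\|.\tag{15}$$

Indeed, let $X$ have size $k$. Then $\|X\|_{n'}^2$ is a polynomial in $n'$ of degree at most $2k$, nonnegative at $n'=0,\dots,m$, whose binomial average is $\|X\|^2$. On $[n-\sqrt m,n+\sqrt m]$, Markov's inequality for derivatives shows that its modulus is at least half its maximum on an interval of length $\sqrt m/(8k^2)$. Each integer there has binomial weight at least $c/\sqrt m$. This gives $\|X\|_n^2\le Ck^2\|X\|^2$ if the interval has length at least 2. Otherwise the weight of $n$ alone gives the same bound. Summation over $k$ proves Eq. (15).

Since the resolvent is bounded in each particle-number sector, Eq. (7) also holds with $\|\cdot\|_n$ on the left.

For the rest of this section let $a<\frac32$, $\gamma=\gamma_s$ and $v=V\sqrt\varphi$. We compare $L$ with a model defined on *forests*. A forest has a positive root of energy $\epsilon_\beta$ and a negative root of energy $\epsilon_\alpha$; we condition on these two levels. Each vertex is either a leaf or has three children, namely an unordered pair of its own sign and one child of the opposite sign. All energies except those of the roots range over $[0,m]$ with Lebesgue measure.

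On square-integrable functions of forests put $\hat L=\hat L_0+\hat B+\hat B^*$. Here $\hat L_0+\omega$ is the signed sum of the leaf energies, and

$$(\hat Bu)(T)=v\sum_{T_0}u(T_0).$$

The sum runs over the forests obtained from $T$ by deleting three sibling leaves. The size is the number of leaves, and $\hat e$ is the forest consisting of the two roots.

On size $k$, the norm of $\hat B$ is at most $C\lambda k$. Vectors of bounded size are therefore analytic vectors, and $\hat L$ is essentially self-adjoint on them. Also $\hat B$ has count $\gamma_*m^2$, so Lemma 2 applies.

Let $\mathsf H_x$ be the corresponding operator for one tree with a positive root of energy $x$, without the subtraction of $\omega$. Denote its space by $\mathcal F$ and the bare root by $o$. Conjugation by $(-1)^{\text{number of branchings}}$ shows that a negative root gives $-\mathsf H_x$. Hence

$$\hat L\cong\mathsf H_{\epsilon_\beta}\otimes1-1\otimes\mathsf H_{\epsilon_\alpha}-\omega .\tag{16}$$

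Cutting below the root gives $\mathcal F=\mathbb Co\oplus({\rm Sym}^2\mathcal G\otimes\mathcal G)$, where $\mathcal G=L^2([0,m];\mathcal F)$. Within the second summand the three subtrees evolve independently. Put $\psi_x(t)=e^{-it\mathsf H_x}o$, $g_x=\langle o,\psi_x\rangle$ and $\Psi=(\psi_x)_x\in\mathcal G$. Duhamel's formula gives

$$\psi_x(t)=g_x(t)o-i\int_0^tg_x(t-t')\chi(t')\,dt',\qquad\chi=\frac v{\sqrt2}\,\Psi\otimes\Psi\otimes\overline\Psi .\tag{17}$$

Let $P_x$ be the spectral measure of $o$, and let $\varrho=\int_0^mP_x\,dx$. With a check denoting reflection, the Schur complement formula reads

$$\int\frac{dP_x(E)}{z-E}=\frac1{z-x-\Sigma(z)},\qquad\Sigma(z)=\frac{v^2}2\int\frac{d(\varrho*\varrho*\check\varrho)(E)}{z-E}.\tag{18}$$

The imaginary part of $(z-x-\Sigma)^{-1}$ integrates to $-\pi$ over real $x$ when ${\rm Im}\,z>0$. Hence $\varrho$ has density at most one; this is spectral averaging [14]. By Jensen's inequality and Plancherel's theorem, for any scalar function $q$,

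$$\int_0^m\Bigl|\int q(t)g_x(t)\,dt\Bigr|^2dx\le2\pi\|q\|_2^2 .\tag{19}$$

**Lemma 3.** *For fixed $s\ge1$, $\|\mathcal N^s\psi_x(t)\|\le Ce^{C\gamma_s|t|}$, uniformly in $m$ and $x\in[0,m]$.*

*Proof.* The bound $C\lambda k$ on $\hat B$ and Gronwall's inequality, applied with a truncated weight, give the estimate with $\lambda$ in place of $\gamma_s$. It remains to obtain it with $v^2m^2$. By complex conjugation we may take $t\ge0$.

For a vector function on a finite interval $[0,t_0]$, put

$$[Y]=\sup_{\|q\|_2=1}\Bigl\|\int q(t)Y(t)\,dt\Bigr\|.$$

Expansion of $Y'$ in an orthonormal basis shows that $[Y\otimes Y']\le[Y]\sup_t\|Y'(t)\|$. Let $Z=[e^{-\eta t}\mathcal N^s\Psi]$ and $Z'=[e^{-\eta t}\mathcal N^s\chi]$. Both are finite by the first estimate.

The leaf numbers of the three subtrees add, so $\mathcal N^{2s}\le C\sum_{j=1}^3\mathcal N_j^{2s}$. Since $\|\Psi\|^2=m$, we obtain $Z'\le CvmZ$. Next insert Eq. (17) into the definition of $Z$, and apply Eq. (19) at each $t'$. This gives

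$$Z^2\le2\pi+\frac\pi\eta Z'^2 .$$

Choose $\eta$ to be a large constant times $v^2m^2$. Then $Z^2\le4\pi$. Equation (17) and $|g_x|\le1$ now give

$$e^{-2\eta t}\|\mathcal N^s\psi_x(t)\|^2\le1+Z'^2/(2\eta)\le C,$$

independently of $t_0$. ∎

It follows that $\hat u=(z-\hat L)^{-1}\hat e$ satisfies both bounds in Eq. (8), once ${\rm Im}\,\zeta$ exceeds a sufficiently large constant.

We now return to the fermions. A *labelled forest* $T$ has distinct orbitals at its vertices, with $\beta$ and $\alpha$ at the roots. A vertex $\mu$ with like-signed children $\mu',\nu'$ and remaining child $\nu$ defines the coupling $I=\{\mu\nu|\mu'\nu'\}$.

Apply the operations $\varphi^{-1/2}J_I[O_I,\cdot\,]$ to $e$, taking parents before children, and call the result $X_T$. The order is otherwise immaterial, since terms on disjoint orbitals commute. Up to sign, $X_T$ is the basis vector with these couplings, with creation operators on the positive leaves and annihilation operators on the negative ones. Its couplings determine $T$, as one sees by following them from the roots. Thus the $X_T$ are orthonormal.

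Let $\mathsf P$ project onto their span, and put

$$\Phi u=\sum_Tu\bigl(T(\epsilon)\bigr)X_T ,$$

where $T(\epsilon)$ carries the actual level energies. The levels sample disjoint unit cells, so $\mathbb E_\epsilon\|\Phi u\|^2\le\|u\|^2$. The map preserves frequencies and changes sizes by bounded factors. The same inequality therefore holds, up to constants, in all our weighted norms.

By construction $L_0\Phi=\Phi\hat L_0$ and $\mathsf PB\Phi=\Phi\hat B$. The difference $L\Phi-\Phi\hat L$ consists of three parts.

(i) The first part is $(1-\mathsf P)B\Phi$. A four-orbital coupling containing one leaf and three new orbitals produces a labelled forest. In the remaining terms, $I$ either has fewer than four orbitals or contains two orbitals of $T$. Hence $(1-\mathsf P)B\mathsf P$ has count $m+\gamma_*m$.

(ii) The second part is $(1-\mathsf P)B^*\Phi$, for which we count the adjoint $\mathsf PB(1-\mathsf P)$. Suppose $I$ takes a basis vector $c$ to $X_T$. Call an orbital old if it is $\alpha$ or $\beta$, or occurs in the support or couplings of $c$. The parent vertex of $I$ is old.

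If it is the only old orbital of $I$, its children are leaves of $T$. Delete them to obtain $T_0$. Then $c$ agrees with $X_{T_0}$ except possibly in the factor at the parent. The signs of the children select one of the two terms of $O_I$, and the change of particle number at the parent then forces that factor to agree too. So $c=\pm X_{T_0}$.

For any other $c$, the coupling $I$ contains two old orbitals. The count is therefore $1+\gamma_*m$.

(iii) The third part is $\mathsf PB^*\Phi-\Phi\hat B^*$. Fix $T$, its energies and one of its leaves. Let $Y(y_1,y_2,y_3)$ be the value of $u$ when children of these energies are attached to the leaf. The error is $v$ times the difference between the sum of $Y$ over distinct unused orbitals and its integral.

The mean of this difference is minus the integral over the region where a coordinate lies in a used cell, or two coordinates share a cell. On this region $\int\Omega^{-1}dy\prec k\gamma_*m$. The squared mean is therefore $\prec k\gamma_*m\int\Omega|Y|^2$.

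Only triples sharing an orbital are correlated, so the variance is at most

$$C\sum_{\emptyset\ne D\subset\{1,2,3\}}\int\Bigl(\int|Y|\,dy_{D^c}\Bigr)^2dy_D\prec(1+\gamma_*m)\int\Omega|Y|^2dy .$$

Summing over leaves and forests costs at most two further factors of $k$. Thus this part obeys the second bound of Eq. (6) in mean square, with $\theta=1+\gamma_*m$.

We have $V^2\gamma_*m^2\le\gamma^2$. Combining (i)–(iii) with Eqs. (7), (8) and (15) gives

$$\gamma\|(z-L)^{-1}e-\Phi\hat u\|_n\prec\gamma_h/\gamma_s+m^{-1/2},\tag{20}$$

in mean square on the event of regular levels. The right-hand side is a negative power of $m$.

For a fixed realization, the spectral measure of $e$ with respect to the normalized $n$-particle trace is $\frac m{m-1}\mathcal M$. Moreover, ${\rm Tr}(e^\dagger X_T)=0$ whenever $T$ has a branching, since the product changes some occupation. Equations (16) and (20) therefore show that the rescaled Stieltjes transforms of

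$$\mathcal M\qquad\text{and}\qquad P_{\epsilon_\beta}*\check P_{\epsilon_\alpha}*\delta_{-\omega}\tag{21}$$

differ by $o(1)$ in a half-plane. If the second measure converges to a probability measure on the scale $\gamma_s$, the first has the same limit.

Finally, let $a<1$ and let the levels be fixed, with $|\epsilon_\mu-\mu|\le C$. Construct all approximations using auxiliary random levels. Both here and in Sec. 4, the true generator differs from the auxiliary one by a diagonal operator bounded by $C\mathcal N$. The corrected vector $u+y$ used for Eq. (7) satisfies $\|\mathcal N^3(u+y)\|\prec1/\gamma$. Hence Eqs. (10) and (20) acquire only an additional error $\prec1/\gamma$. For $a<1$ this is a negative power of $m$, so Theorem 1 and the comparison (21) remain valid.

## 6. Shape of the strength distribution

We now prove the three parts of Theorem 2.

**(a)** For $a<\frac12$ we have $m\ll\lambda$. By Lemma 3, removing all leaf energies from $\mathsf H_x$ changes $\psi_x(t)$ by at most $Cm|t|e^{C\lambda|t|}$. This tends to zero at fixed $\lambda t$.

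The remaining spectral measure $P$, in units of $\lambda$, is symmetric and independent of $m$. As in Eq. (18), its Stieltjes transform is $G=1/(z-\Sigma)$, where $\Sigma$ is the transform of $P*P*\check P$. In the time domain this is the stated equation for $g$, and (21) gives $g^2$.

If $P$ had an atom at $E$, so would $P*P*\check P$. Then $G(E+i\eta)$ would tend to zero as $\eta\to0$, which is impossible at an atom. Thus $P$ is atomless.

Outside the support $K$ of $P$, the function $\Sigma=z-1/G$ is meromorphic. Its measure is atomless, and so vanishes there. Hence $K+K-K\subset K$, which makes $K$ a coset of a closed subgroup of $\mathbb R$. It is not discrete, so $K=\mathbb R$. Both properties pass to $P*\check P$.

**(b)** For $\frac12<a<\frac32$ we have $\lambda\ll m$. The measure $P_x$ has mean $x$ and variance $\lambda^2$, so the mass of $\varrho$ outside $[0,m]$ is $O(\lambda)$. Its total mass is $m$ and its density is at most one. After rescaling by $m$, this density therefore converges in $L^1$ and $L^2$ to the indicator of $[0,1]$.

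Its Fourier transform $G_m$ converges in $L^2$ and is bounded by one, so $G_m^2\overline{G_m}$ converges in $L^1$. Consequently

$$\frac{2\,\Sigma(mz)}{v^2m^2}=-i\int_0^\infty e^{izt}G_m(t)^2\,\overline{G_m(t)}\,dt$$

converges uniformly in the upper half-plane, to a function continuous up to the real axis. The limit is the Stieltjes transform of the law of $y_1+y_2-y_3$, with the $y_j$ uniform on $[0,1]$. The density of this law at $x\in[0,1]$ is $\frac12+x(1-x)$.

By Eq. (18), $P_{\epsilon_\alpha}$ is asymptotically Lorentzian with half-width $\frac\pi2v^2m^2[\frac12+x_\alpha(1-x_\alpha)]$. Its shift from $\epsilon_\alpha$ converges in units of $v^2m^2$. The same holds for $\beta$, and the two half-widths add in (21).

**(c)** For $a>\frac32$ use the operator space of Sec. 5 with $\gamma=\gamma_h$. Let $q$ be a fixed polynomial, and let $\xi$ be the operator in Eq. (14). Then

$$L\bigl(e\,q(\xi)\bigr)=\gamma\,e\,\xi q(\xi)+B_{\rm off}\bigl(e\,q(\xi)\bigr),$$

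where $B_{\rm off}$ contains the terms with three or four orbitals. Its adjoint does not appear because $\xi$ contains only diagonal couplings.

The vector $e\,q(\xi)$ has bounded size, bounded norm and zero frequency. On zero-frequency vectors, Eqs. (4) and (5) give $B_{\rm off}$ the count $1+\gamma m^2$. Equations (6), (7) and (15) yield

$$\bigl\|\gamma(z-L)^{-1}\bigl[e\,(\zeta-\xi)q(\xi)\bigr]-e\,q(\xi)\bigr\|_n^2\prec m^{-1}+Vm^{3/2}.$$

For each $i$, the variable $\xi(i)$ is Gaussian in $J$ with variance $2(n-1)/m$. Polynomials approximate $(\zeta-\xi)^{-1}$ in Gaussian $L^2$ with the weight $1+\xi^2$. Therefore the Stieltjes transform of $\mathcal M$, in units of $\gamma_h$, differs by $o(1)$ from that of the distribution of $\xi(i)$ over $i$.

At fixed $J$, $\xi(i)$ is the sum of a sample of $n-1$ numbers out of $m-2$. Such a sum is asymptotically normal if the sampling fraction stays away from 0 and 1, and the largest squared centred number is negligible compared with the sum of these squares [15]. Our Gaussian numbers satisfy this condition in probability. The variance is $2\varphi+o(1)$, and the mean is $fm^{-1/2}\sum_{\nu\ne\alpha,\beta}(J_{\beta\nu}-J_{\alpha\nu})+o(1)$. This proves the statement about $\mathcal M$.

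For $a>\frac52$, return to the space of Sec. 4, again with $\gamma=\gamma_h$. Lemma 2 applies because $V^2m^3\ll\gamma_h$. The diagonal terms of $B$ vanish on $e=|i\rangle$, so Eqs. (4) and (5) give

$$\gamma^{-2}\|\mathcal N^5\Omega^{-1/2}Le\|^2\prec m^{-1}+Vm^{5/2}.$$

Equation (7) with $u=e/z$ shows that the spectral measure of $e$ for $L/\gamma_h$ concentrates at zero. Thus $e^{-itH}|i\rangle=e^{-itH_{ii}}|i\rangle+o(1)$ at fixed $\gamma_ht$. By Eqs. (13) and (14), $F_0(t)$ is asymptotically the average of $e^{-it\gamma_h\xi(i)}$ over $i$. So $\mathcal D$ has the same limit as $\mathcal M$, and the proof is complete.

## 7. Conclusions

The correlation resonance has been calculated for large systems at fixed filling, with a power-law interaction strength and the level distributions specified in Sec. 2. The diagonal approximation assigns to a transition the widths of two whole basis states. The exact line has only the width acquired by the transferred particle and its hole. The correlation sum accounts for the entire difference between them.

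For $a<\frac52$ this sum cannot be obtained from nearby components alone. Theorem 1 shows that pairs at any bounded distance give a curve on the same energy scale as the diagonal term. In the Breit–Wigner range each additional collision adds the same amount at the centre, and the factor of 2 is the sum of the first two such terms.

Among the five ranges in Eq. (3), the resonance is highest for $m^{-3/2}\ll V\ll m^{-1}$, where its height is proportional to the number of particles. At stronger interaction the width of a basis state grows more slowly than the golden rule predicts. At weaker interaction the Hartree shifts prevent the exact line from narrowing at the golden-rule rate.

The height at the four borderline exponents, at finite temperature, and for an individual initial state has not been determined here.
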